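# Compact Convex Uncertainty Sets for Which Separable and Faithfully Convex Programs Have No Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeyakumar, Li and Wang proved that a feasible robust convex program with separable, or with faithfully convex, constraints has no duality gap if the constraints depend affinely on a parameter in the convex hull of finitely many scenarios. We determine all compact convex uncertainty sets, of finite or infinite dimension, for which these two theorems remain true when the dependence on the parameter is affine and continuous. The answer is the same for both. Every finite-dimensional continuous affine image of the set must be a polytope, and closing a face figure of the set must create no new extreme point. Sufficiency follows from a Helly-type theorem that needs no Slater or recession condition, and it covers budget uncertainty with infinitely many parameters. The first condition alone characterizes the absence of gaps for linear and for convex polynomial constraints, but it does not imply the second. We construct a set, arbitrarily close to the unit ball of $\ell_1$, over which no feasible program with convex polynomial constraints has a gap, while a program in two variables with one separable analytic constraint has an infinite gap.

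**Key words.** Robust convex programming, zero duality gap, scenario uncertainty, Helly's theorem, polyhedral Banach spaces.

**AMS subject classification.** 90C25, 90C34, 90C46, 52A07, 52A35

## 1 Introduction

Consider the convex program with uncertain constraints
$$
(UP)\qquad \inf\{f(x): g_i(x,v_i)\le 0,\ i=1,\dots,m\},
$$
where $f:\mathbb R^n\to\mathbb R$ is convex and the parameter $v_i$ lies in an uncertainty set $Z_i$. Throughout, an *uncertainty set* is a nonempty compact convex subset of a real Hausdorff locally convex space. Each $g_i:\mathbb R^n\times Z_i\to\mathbb R$ is assumed *admissible*: it is convex in $x$, and affine and continuous in $v_i$. A typical case is $g(x,v)=g^0(x)+\sum_s v_sg^s(x)$, with finitely or infinitely many terms.

The robust counterpart of $(UP)$ is
$$
(RP)\qquad \inf\{f(x): g_i(x,v)\le 0\ \ \forall v\in Z_i,\ i=1,\dots,m\},
$$
and its optimistic dual, in the sense of Beck and Ben-Tal [1], is
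$$
(OLD)\qquad \sup_{\lambda_i\ge0,\ v_i\in Z_i}\ \inf_{x\in\mathbb R^n}\Big\{f(x)+\sum_{i=1}^m\lambda_ig_i(x,v_i)\Big\}.
$$
For a finite set $S$ of pairs $(i,v)$ with $v\in Z_i$, let $(P_S)$ be the subprogram of $(RP)$ that keeps only the inequalities indexed by $S$. The optimal values satisfy
$$
\operatorname{val}(OLD)\le\sup_S\operatorname{val}(P_S)\le\operatorname{val}(RP). \tag{1.1}
$$
There is *no duality gap* if the two outer values agree.

Jeyakumar, Li and Wang [14, Theorems 4.1 and 4.2] showed that a feasible $(RP)$ has no duality gap if each $Z_i$ is the convex hull of finitely many scenarios and the constraints are all separable or all faithfully convex. Their theorems build on those of Tseng [23] and Rockafellar [20], and need no constraint qualification. Some restriction on $Z_i$ is unavoidable. For example, minimize $-x_2$ subject to $v_2x_2-(1-v_1)x_1\le0$ for all $v$ in the unit disc. Robust feasibility forces $x_2=0$, whereas every finite subprogram is unbounded.

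The purpose of this paper is to find exactly how far the hypothesis on the uncertainty sets can be weakened. In finite dimensions it cannot be weakened at all. This is essentially known: it follows from Mirkil's characterization of polyhedral cones [17], and Shapiro and Nemirovski [22] proved the corresponding statement for conic linear programs. However, separable convex functions span an infinite-dimensional space, as do faithfully convex functions. The finite-dimensional answer therefore does not say which infinite families of scenarios are allowed.

We prove the following.

1. Each of the two theorems holds over $Z$ if and only if $Z$ satisfies conditions (P1) and (P2) of Definition 3.1. These conditions are also equivalent to every feasible $(RP)$ over $Z$ having the value of a subprogram with at most $n$ inequalities (Theorem 3.2).
2. Budget sets with infinitely many parameters and an integer budget satisfy both conditions. So does the closed convex hull of a sequence of scenarios whose limit is an average of its terms with positive weights (Section 4.1).
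3. Condition (P1) alone characterizes the sets that exclude gaps for linear, or for convex polynomial, constraints (Theorem 3.3). An explicit set satisfies (P1) and still admits an infinite gap for one separable analytic constraint (Theorem 4.1). Thus, in contrast with finite dimensions, linear programs do not detect all bad uncertainty sets.

Earlier reduction and duality theorems for infinitely many convex constraints place a hypothesis on the particular program. This may be a Slater-type condition [3, 12], a condition on recession directions ([15], [19, Section 21]), or a condition on a set built from conjugate functions [7, 13, 14]. Our reduction theorem assumes only feasibility and a property of the uncertainty sets. Its proof borrows the idea of passing to a minimal face from the facial reduction of Borwein and Wolkowicz [4]. For dual unit balls, (P1) is Klee's polyhedrality [16], several strengthenings of which are compared in [8, 11]. To our knowledge, condition (P2) and the characterization are new. The third class in [14], quadratic constraints under spectral norm uncertainty, restricts how the parameter enters the data and is not considered here.

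Section 2 collects the tools we need. Section 3 proves the characterization. Section 4 gives classes of sets that satisfy it, the counterexample, and a consequence for norm uncertainty. The appendix contains two further facts about (P2).

## 2 Preliminaries on Compact Convex Sets

We write co, $\overline{\rm co}$, aff, ri and ext for the convex hull, closed convex hull, affine hull, relative interior and set of extreme points. For an uncertainty set $Z$, let $A(Z)$ be the Banach space of continuous affine functions on $Z$ with the supremum norm, and let $A_+(Z)$ be its cone of nonnegative functions. Dual spaces carry the weak\* topology.

We use three standard facts.

- If $v_k\in Z$, $\theta_k\ge0$ and $\sum\theta_k=1$, there is a point $v=\sum\theta_kv_k\in Z$ with $b(v)=\sum\theta_kb(v_k)$ for all $b\in A(Z)$.
- If $Z=\overline{\rm co}\,W$ with $W$ compact, then $\operatorname{ext}Z\subseteq W$ (Milman's theorem). If $W$ is also countable, every point of $Z$ is a countable convex combination of points of $W$. See [18, Section 1].
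- If $E$ is a Banach space and $Z\subseteq E^*$ contains the unit ball, every member of $A(Z)$ has the form $v\mapsto\alpha+v(e)$ with $e\in E$. This follows from the Krein–Šmulian theorem.

A convex function $h:\mathbb R^n\to\mathbb R$ is *separable* if $h(x)=\sum_lh_l(x_l)$. It is *faithfully convex* if, whenever it is affine on a nondegenerate segment, it is affine on the line containing that segment. Equivalently, it is the sum of an affine function and a strictly convex function composed with an affine map [20]. Real analytic convex functions are faithfully convex.

**Lemma 2.1** ([14, Theorems 4.1 and 4.2] with one scenario; see also [20, 23]). *Let $h_1,\dots,h_p:\mathbb R^n\to\mathbb R$ be convex and either all separable or all faithfully convex. If the system $h_j\le0$, $j=1,\dots,p$, is feasible, then for every convex $f:\mathbb R^n\to\mathbb R$,*
$$
\inf\{f(x):h_j(x)\le0\ \forall j\}=\sup_{\mu\in\mathbb R^p_+}\inf_x\Big\{f(x)+\sum_j\mu_jh_j(x)\Big\}.
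$$

**Lemma 2.2** (Mirkil [17]). *A nonpolyhedral closed convex cone in a finite-dimensional space has a linear image in $\mathbb R^2$ that is not closed.*

The next lemma refines the minimax theorem. We will need the points it provides to be extreme points, and not just limits of extreme points.

**Lemma 2.3.** *Let $X\subseteq\mathbb R^n$ be nonempty and convex, and let $D$ be a nonempty compact convex subset of a Hausdorff locally convex space. Let $\varphi:X\times D\to\mathbb R$ be convex in $x$, and affine and continuous in $y$. If $\max_{y\in D}\varphi(x,y)\ge0$ for all $x\in X$, then there are $y_1,\dots,y_r\in\operatorname{ext}D$ with $\max_j\varphi(x,y_j)\ge0$ for all $x\in X$.*

*Proof.* In the finite-dimensional space of affine functions on $\operatorname{aff}X$, let
$$
C=\{\ell:\ \ell(x)\le\max_{y\in D}\varphi(x,y)\ \ \forall x\in X\}.
$$
This set is closed and convex and contains $0$. Its recession cone is $\{\ell:\ell\le0\text{ on }X\}$, which contains no line. By [19, Theorem 18.5], $0$ is a convex combination of extreme points of $C$ plus an element of this cone. So there are $\ell_1,\dots,\ell_r\in\operatorname{ext}C$ with $\max_j\ell_j\ge0$ on $X$. It remains to show that, for $\ell\in\operatorname{ext}C$, the set
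$$
D(\ell)=\{y\in D:\ \ell\le\varphi(\cdot,y)\text{ on }X\}
$$
contains an extreme point of $D$.

The set $D(\ell)$ is compact and convex. It is nonempty because, by Fan's minimax theorem [9],
$$
\max_{y\in D}\inf_{x\in X}\{\varphi(x,y)-\ell(x)\}=\inf_{x\in X}\max_{y\in D}\{\varphi(x,y)-\ell(x)\}\ge0 .
$$
Suppose that $y',y''\in D$ have their midpoint in $D(\ell)$. Then $2\ell-\varphi(\cdot,y'')\le\varphi(\cdot,y')$ on $X$. The left side is concave, the right side is convex, and both have domain $X$. By Fenchel's duality theorem [19, Theorem 31.1], an affine function $\ell'$ lies between them.

Thus $\ell'\le\varphi(\cdot,y')$ and $2\ell-\ell'\le\varphi(\cdot,y'')$ on $X$, so both $\ell'$ and $2\ell-\ell'$ belong to $C$. Since $\ell$ is extreme, $\ell'=\ell$, and hence $y',y''\in D(\ell)$. Every extreme point of $D(\ell)$ is therefore extreme in $D$, and one exists by the Krein–Milman theorem. □

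## 3 Characterizing Uncertainty Sets without a Duality Gap

Let $a\in A_+(Z)$, $a\neq0$. Define
$$
I(a)=\{b\in A(Z):\ |b|\le Ka\text{ for some }K\ge0\},
$$
and let $\|b\|_a$ be the least such $K$. This norm makes $I(a)$ a Banach space. Each $v\in Z$ with $a(v)>0$ defines a functional $\hat v\in I(a)^*$ of norm one by
$$
\hat v(b)=b(v)/a(v).
$$
Put
$$
D_a^0=\{\hat v:\ v\in Z,\ a(v)>0\},\qquad D_a=\text{the weak* closure of }D_a^0 .
$$
The map $v\mapsto\hat v$ is continuous and sends segments onto segments. Hence $D_a^0$ is convex, and $D_a$ is convex and compact. Also, $y(a)=1$ for all $y\in D_a$.

We call $D_a^0$ the *face figure* of $Z$ at the face $\{a=0\}$. If $Z$ is a polytope and $a$ vanishes only at one vertex, it is the usual vertex figure, whose extreme points correspond to the edges leaving that vertex.

**Definition 3.1.** *An uncertainty set $Z$ is* scenario-like *if it satisfies the following two conditions.*

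(P1) *Every continuous affine image of $Z$ in a finite-dimensional space is a polytope.*

(P2) *$\operatorname{ext}D_a\subseteq D_a^0$ for every nonzero $a\in A_+(Z)$.*

Under (P1) we have
$$
I(a)=\{b\in A(Z):\ b(v)=0\text{ whenever }a(v)=0\}. \tag{3.1}
$$
Indeed, if $b$ vanishes on $\{a=0\}$, then for some $K$ the inequality $|\beta|\le K\alpha$ holds at all vertices $(\alpha,\beta)$ of the polytope $(a,b)(Z)$, and so on the whole polytope.

**Theorem 3.1 (A Helly-type theorem).** *Let $Z_1,\dots,Z_m$ be scenario-like, let $g_1,\dots,g_m$ be admissible, and let $X_0\subseteq\mathbb R^n$ be convex. If every finite subsystem of*
$$
g_i(x,v)\le0,\qquad v\in Z_i,\ i=1,\dots,m,
$$
*has a solution in $X_0$, then so does the whole system.*

*Proof.* For a finite set $S$ of pairs $(i,v)$, let $X_S$ be the nonempty convex set of solutions in $X_0$ of the corresponding subsystem. Choose $S_0$ so that $\dim X_{S_0}$ is minimal, and put $M=\operatorname{aff}X_{S_0}$. Then $\operatorname{aff}X_S=M$ for every finite $S\supseteq S_0$. Define the compact convex sets
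$$
N_i=\{v\in Z_i:\ g_i(\cdot,v)\ge0\text{ on }M\}.
$$
If a convex function on $M$ vanishes at a point and is nonpositive near it, then it vanishes near that point, and so is nonnegative on $M$. Consequently,
$$
S\supseteq S_0,\quad (i,v)\in S,\quad v\notin N_i,\quad x\in\operatorname{ri}X_S\quad\Longrightarrow\quad g_i(x,v)<0. \tag{3.2}
$$

*Step 1: one scenario represents all of $N_i$.* Suppose $N_i\ne\emptyset$. The sets $\{x\in M:g_i(x,v)>0\}$, $v\in N_i$, are open in $M$. By the Lindelöf property (used in the same way in [12]), their union is already obtained from a sequence $v_1,v_2,\ldots\in N_i$. Let $v_i^*=\sum_k2^{-k}v_k$. If $x\in M$ and $g_i(x,v_i^*)\le0$, then $g_i(x,v_k)=0$ for all $k$, and hence $g_i(x,v)=0$ for all $v\in N_i$.

Add these pairs $(i,v_i^*)$ to $S_0$, which does not change $M$, and write $X=X_{S_0}$. Then
$$
g_i(x,v)=0\qquad\text{for all }x\in X,\ v\in N_i . \tag{3.3}
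$$

*Step 2: $N_i$ is the zero set of some $a_i\in A_+(Z_i)$.* If $N_i=\emptyset$, take $a_i=1$. Otherwise, choose a simplex in $X$ with affine hull $M$, vertices $x^0,\dots,x^d$ and barycenter $\bar x$. Define the continuous affine map
$$
T(v)=\big(g_i(x^0,v),\dots,g_i(x^d,v),g_i(\bar x,v)\big).
$$
If $T(v)=0$, then $g_i(\cdot,v)$ is nonpositive on the simplex and vanishes at $\bar x$, so $v\in N_i$. Together with (3.3), this gives $N_i=T^{-1}(0)$.

Suppose that $v',v''\in Z_i$ have their midpoint in $N_i$. Let $S=S_0\cup\{(i,v'),(i,v'')\}$ and take $x\in\operatorname{ri}X_S$. The numbers $g_i(x,v')$ and $g_i(x,v'')$ are nonpositive, and their average is zero by (3.3). So both vanish, and (3.2) gives $v',v''\in N_i$.

It follows that $0$ is an extreme point of $T(Z_i)$, which is a polytope by (P1). Choose a linear function $\ell$ that is positive on $T(Z_i)\setminus\{0\}$, and put $a_i=\ell\circ T$.

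*Step 3: the remaining scenarios.* Let $J=\{i:N_i\ne Z_i\}$. If $J$ is empty, every point of $X$ solves the system by (3.3). Otherwise, embed each $D_{a_i}$, $i\in J$, in the $i$th factor of $\prod_{i\in J}I(a_i)^*$. Let $D$ be the convex hull of these finitely many compact convex sets; it is compact.

By (3.1) and (3.3), $g_i(x,\cdot)\in I(a_i)$ for $x\in X$. So we may define
$$
\varphi(x,y)=\sum_{i\in J}y_i\big(g_i(x,\cdot)\big),\qquad x\in X,\ y\in D .
$$
This function is affine and continuous in $y$. For $y=\hat v\in D_{a_i}^0$ it equals $g_i(x,v)/a_i(v)$. Taking limits and convex combinations shows that it is convex in $x$ for every $y\in D$.

Assume that $\max_y\varphi(x,y)\ge0$ for all $x\in X$, and take $y_1,\dots,y_r$ from Lemma 2.3. Each of these is an extreme point of some $D_{a_i}$. By (P2) it equals $\hat v$ for some $v\in Z_i\setminus N_i$. Add these $r$ pairs $(i,v)$ to $S_0$ to obtain $S$. By (3.2), any $x\in\operatorname{ri}X_S$ has $\varphi(x,y_j)<0$ for all $j$, a contradiction.

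Hence some $x\in X$ satisfies $g_i(x,v)<0$ for all $i\in J$ and $v\in Z_i\setminus N_i$. By (3.3), this $x$ solves the whole system. □

**Corollary 3.1.** *Suppose that $Z_1,\dots,Z_m$ are scenario-like and $(RP)$ is feasible. Then $\operatorname{val}(RP)=\operatorname{val}(P_S)$ for some $S$ with at most $n$ elements. If, in addition, the functions $g_i(\cdot,v)$ are all separable or all faithfully convex, then $\operatorname{val}(RP)=\operatorname{val}(OLD)$.*

*Proof.* By (1.1) we may assume that $\operatorname{val}(RP)$ is finite. The robust system has no solution in the convex set $X_0=\{x:f(x)<\operatorname{val}(RP)\}$. By Theorem 3.1, $X_0$ and finitely many of the sets $\{g_i(\cdot,v)\le0\}$ have empty intersection. By Helly's theorem, so does a subfamily of at most $n+1$ of these sets. This subfamily includes $X_0$, because $(RP)$ is feasible. Its other members give the required $S$.

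For the second assertion, apply Lemma 2.1 to $(P_S)$. Since $g_i$ is affine in $v$, any nonnegative combination of the functions $g_i(\cdot,v)$, $(i,v)\in S$, has the form $\sum_i\lambda_ig_i(\cdot,v_i)$ with $\lambda_i\ge0$ and $v_i\in Z_i$. Thus $\operatorname{val}(OLD)\ge\operatorname{val}(P_S)$. □

We now show that the failure of either condition produces a gap in two variables.

**Proposition 3.1.** *If $Z$ is not scenario-like, there is an admissible $g:\mathbb R^2\times Z\to\mathbb R$, with each $g(\cdot,v)$ separable and real analytic, such that:*

(a) *the robust feasible set contains $0$ and is contained in $\{x:x_2\le1\}$;*

(b) *for every $v\in Z$ and $x_2\ge0$, we have $g(x,v)\le0$ for all sufficiently large $x_1$.*

*Hence $\operatorname{val}(RP)\in[-1,0]$ and $\operatorname{val}(OLD)=-\infty$ for $f(x)=-x_2$. If* (P1) *fails, $g$ can be chosen linear in $x$.*

*Proof.* The assertion about values follows from (a), (b) and (1.1). We construct $g$ in two cases.

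*Case 1:* (P1) *fails.* Let $T(Z)$ be a finite-dimensional continuous affine image that is not a polytope. The cone generated by $\{1\}\times T(Z)$ is closed and nonpolyhedral. By Lemma 2.2, its image $C$ under some linear map $\pi$ into $\mathbb R^2$ is not closed.

Choose coordinates so that $(0,1)\in\operatorname{cl}C\setminus C$ and the first coordinate is nonnegative on $C$. Put $(a(v),b(v))=\pi(1,Tv)$. Then $a\ge0$. Since $(0,1)\notin C$, we have $b(v)\le0$ whenever $a(v)=0$. Since $(0,1)\in\operatorname{cl}C$, no real $t$ satisfies $b\le ta$ on $Z$. Therefore
$$
g(x,v)=b(v)x_2-a(v)x_1
$$
satisfies (a) and (b).

*Case 2:* (P2) *fails.* Take $a$, scaled so that $\max_Za=1$, and $y^*\in\operatorname{ext}D_a\setminus D_a^0$. For $k\ge1$, the set $C_k=\{\hat v:a(v)\ge1/k\}$ is nonempty, compact and convex, and does not contain $y^*$. Because $y^*$ is extreme, it also lies outside the compact convex set $2^{-k}C_k+(1-2^{-k})D_a$. Strict separation gives $b_k\in I(a)$ with
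$$
y^*(b_k)<2^{-k}\min_{y\in C_k}y(b_k)+(1-2^{-k})\min_{y\in D_a}y(b_k).
$$
After subtracting a multiple of $a$ from $b_k$, we may assume that the second minimum is $0$. The first is then positive, and we scale it to $1$. Thus
$$
b_k\ge0\text{ on }Z,\qquad b_k\ge a\text{ on }\{a\ge1/k\},\qquad 0\le y^*(b_k)<2^{-k}. \tag{3.4}
$$
Put $\tau_k=2^{-k}/\|b_k\|_a\le 2^{-k}$ and
$$
g(x,v)=a(v)x_2+\sum_{k\ge1}\big(e^{-\tau_kx_1}-1\big)b_k(v).
$$
For complex $z$ we have $|e^{-\tau_kz}-1|\le\tau_k|z|e^{|z|}$. So the series converges in $I(a)$ for each $x$, and it is an entire function of $x_1$ for each $v$. Since $b_k\ge0$, the function $g$ is admissible.

Clearly $g(0,\cdot)=0$. If $x$ is robust feasible, then $y(g(x,\cdot))\le0$ for all $y\in D_a^0$, and hence for $y=y^*$. This gives
$$
x_2\le\sum_k\big(1-e^{-\tau_kx_1}\big)y^*(b_k)\le1,
$$
which proves (a). If $a(v)=0$, then $g(\cdot,v)=0$. If $a(v)>0$, then $\sum_kb_k(v)=\infty$ by (3.4), so $g(x,v)\to-\infty$ as $x_1\to\infty$ by monotone convergence. This proves (b). □

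The same constraints give a finite gap for $f(x)=(x_2-2)^2$, since then $\operatorname{val}(OLD)=0$ and $1\le\operatorname{val}(RP)\le4$.

Below, a program is *over $Z$* if $Z_1=\dots=Z_m=Z$. Unless otherwise stated, $n$, $m$, the convex objective and the admissible constraints are arbitrary.

**Theorem 3.2 (Characterization).** *For an uncertainty set $Z$, the following statements are equivalent.*

(i) *$Z$ is scenario-like.*

(ii) *Every feasible $(RP)$ over $Z$ has the value of a subprogram with at most $n$ inequalities.*

(iii) *No feasible $(RP)$ over $Z$ with separable constraints has a duality gap.*

(iv) *No feasible $(RP)$ over $Z$ with faithfully convex constraints has a duality gap.*

(v) *No feasible $(RP)$ over $Z$ with $n=2$, $m=1$, a linear objective and a separable real analytic constraint has a duality gap.*

*Proof.* By Corollary 3.1, (i) implies (ii), (iii) and (iv). Each of (iii) and (iv) implies (v). If (i) fails, the program in Proposition 3.1 violates (v). It also violates (ii), because all its finite subprograms are unbounded. □

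For polynomial constraints, only the first condition matters.

**Theorem 3.3.** *For an uncertainty set $Z$, the following statements are equivalent.*

(i) *$Z$ satisfies* (P1).

(ii) *No feasible $(RP)$ over $Z$ in which every $g_i(\cdot,v)$ is a convex polynomial has a duality gap.*

(iii) *No feasible $(RP)$ over $Z$ with linear objective and constraints has a duality gap.*

*Proof.* Clearly (ii) implies (iii), and (iii) implies (i) by Proposition 3.1.

Assume (i), and let $g$ be one of the constraints in (ii). The sets $\{v:\deg g(\cdot,v)\le d\}$, $d\in\mathbb N$, are closed and cover $Z$. By Baire's theorem, one of them is a neighborhood in $Z$ of some point $v_0$. For any $v\in Z$ it contains $v_0+t(v-v_0)$ for small $t>0$. Since $g$ is affine in $v$, it contains $v$ as well. So the degrees are bounded.

The coefficients of $g(\cdot,v)$ are then fixed linear combinations of finitely many of its values, and so are continuous affine functions of $v$. By (P1), the coefficient vectors form a polytope. Hence a finite subsystem defines the robust feasible set, and Lemma 2.1 applies as in Corollary 3.1. □

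Affine dependence on $v$ cannot be relaxed to the concave dependence allowed in [1, 13], even for $Z=[0,1]$. For $g(x,v)=\sqrt v\,x_2^2-vx_1$ and $f(x)=-x_2$, one has $\operatorname{val}(RP)=0$ and $\operatorname{val}(OLD)=-\infty$.

## 4 Uncertainty Sets with Infinitely Many Scenarios

### 4.1 Sequences of scenarios & budget uncertainty

We begin with a sufficient condition that can be checked on the scenarios. When $W$ is the set of extreme points of a dual unit ball, it is the property of Brosowski and Deutsch [5], which is known to imply polyhedrality [8].

**Proposition 4.1.** *Let $Z=\overline{\rm co}\,W$ be an uncertainty set. Suppose that for each $a\in A_+(Z)$ there is $\delta>0$ such that*
$$
a(W)\subseteq\{0\}\cup[\delta,\infty). \tag{4.1}
$$
*Then $Z$ is scenario-like. In particular, polytopes are scenario-like.*

*Proof.* Let $a\neq0$ satisfy (4.1). The set $\operatorname{co}(\{a=0\}\cup\{a\ge\delta\})$ is compact and contains $W$, so it equals $Z$. Functions in $I(a)$ vanish on $\{a=0\}$, so $D_a^0=\{\hat v:a(v)\ge\delta\}$, which is compact. Thus, for each individual nonzero $a$,
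$$
(4.1)\quad\Longrightarrow\quad D_a^0=D_a. \tag{4.2}
$$
This proves (P2).

For (P1), let $T:Z\to\mathbb R^d$ be continuous and affine. Then $T(Z)=\operatorname{co}V$ for the compact set $V=\operatorname{cl}T(W)$. The positive values on $V$ of any affine function that is nonnegative on $V$ are bounded away from zero. We show by induction on $\dim\operatorname{aff}V$ that this property forces $\operatorname{co}V$ to be a polytope. Dimension zero is trivial.

Suppose that distinct extreme points $q_k$ of $\operatorname{co}V$ converge to $q$. Then $q$ lies on the relative boundary. Take an affine function $\ell$ that is nonnegative and not identically zero on $V$, with $\ell(q)=0$. For large $k$, the point $q_k$ lies in $V_0=V\cap\{\ell=0\}$.

The set $V_0$ inherits the property of $V$: if $\ell'\ge0$ on $V_0$, then $\ell'+K\ell\ge0$ on $V$ for large $K$. By induction $\operatorname{co}V_0$ has finitely many extreme points, a contradiction. □

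The theorems of Tseng and Rockafellar therefore extend to certain infinite systems.

**Corollary 4.1.** *Let $h_1,h_2,\ldots:\mathbb R^n\to\mathbb R$ be convex and either all separable or all faithfully convex. Suppose that they converge pointwise to a finite function $h_\infty$, and that $h_\infty=\sum_k\theta_kh_k$ with all $\theta_k>0$ and $\sum_k\theta_k=1$. If the system $h_k\le0$, $k\ge1$, is feasible, then for every convex $f:\mathbb R^n\to\mathbb R$,*
$$
\inf\{f(x):h_k(x)\le0\ \forall k\}=\sup_{\lambda\in\ell_1,\ \lambda\ge0}\ \inf_x\Big\{f(x)+\sum_k\lambda_kh_k(x)\Big\}.
$$

*Proof.* Give the space of real functions on $\mathbb R^n$ the topology of pointwise convergence. Let $W=\{h_1,h_2,\dots,h_\infty\}$ and $Z=\overline{\rm co}\,W$. By Tychonoff's theorem $Z$ is compact, and $g(x,h)=h(x)$ is admissible.

The members of $Z$ are the countable convex combinations of the $h_k$. Such combinations preserve separability. They also preserve faithful convexity, because a combination is affine on a segment only if every term of positive weight is.

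Let $a\in A_+(Z)$. If $a(h_\infty)=0$, then $a(h_k)=0$ for all $k$. Otherwise $a(h_k)\to a(h_\infty)>0$. In both cases (4.1) holds, and Corollary 3.1 applies. □

The next result concerns the budget sets of Bertsimas and Sim [2], with infinitely many parameters.

**Corollary 4.2.** *For every positive integer $\Gamma$, the set*
$$
Z_\Gamma=\{v\in\ell_1=c_0^*:\ \|v\|_\infty\le1,\ \|v\|_1\le\Gamma\}
$$
*is scenario-like. Thus Corollary 3.1 applies to constraints $g^0(x)+\sum_{s\ge1}v_sg^s(x)\le0$ that are convex for each $v\in Z_\Gamma$ and have $g^s\to0$ pointwise.*

*Proof.* We have $Z_\Gamma=\overline{\rm co}\,W$, where $W$ consists of the vectors with entries in $\{0,\pm1\}$ and at most $\Gamma$ nonzero entries. Write $a\in A_+(Z_\Gamma)$ as $a(v)=\alpha-\sum_sc_sv_s$ with $c\in c_0$. If $c$ has finite support, then $a(W)$ is finite.

Otherwise, let $t>0$ be the $\Gamma$th largest of the numbers $|c_s|$, counted with multiplicity. Suppose that $w\in W$ has a nonzero entry at an index $s$ with $|c_s|<t/2$. Then $w$ vanishes at some index $s'$ with $|c_{s'}|\ge t$. Moving the entry to $s'$, with the appropriate sign, lowers $a$ by at least $t/2$. Hence $a(w)\ge t/2$. Only finitely many points of $W$ are not of this kind, so (4.1) holds. □

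These robust feasible sets need not be defined by finitely many scenarios. For instance, take $\Gamma=1$, $g^0(x)=x_1^2-x_2$ and $g^s(x)=e^{-(x_1-s)^2}$. At the boundary point $(s,s^2+1)$, the only active scenario is the $s$th unit vector.

### 4.2 Analytic constraints & a perturbed $\ell_1$ ball

We now show that (P1) does not imply (P2). Let $e_0,e_1,\dots$ be the unit vectors of $\ell_1=c_0^*$, and let $B$ be its unit ball. Fix $\varepsilon\in(0,1]$, and put $\delta_k=2^{-k}$ and $\varepsilon_k=\varepsilon\delta_k$. For $k\ge2$ define
$$
u_k=2e_1+\delta_k(e_1-2e_k),\qquad w_k=(1-\varepsilon_k)e_0+\varepsilon_ku_k ,
$$
and let
$$
W_1=\{0\}\cup\{\pm e_k:k\ge0\}\cup\{w_k:k\ge2\}.
$$
The set $W_1$ is countable and compact, and its accumulation points are $0$ and $e_0$. The idea is that the segments from $e_0$ to $w_k$ shrink to a point, while their directions converge to $2e_1-e_0$. Linear constraints cannot single out this limiting direction, but a nonlinear one can.

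**Theorem 4.1.** *Let $W=W_1$ or $W=W_1\cup(-W_1)$, and let $Z=\overline{\rm co}\,W$. Then $B\subseteq Z\subseteq(1+\varepsilon)B$, and the following hold.*

(i) *$Z$ satisfies* (P1). *Hence no feasible $(RP)$ over $Z$ with convex polynomial constraints has a duality gap.*

(ii) *The function*
$$
g(x,v)=(1-v_0)x_2+\sum_{j\ge1}\big(e^{-\delta_jx_1}-1\big)b_j(v),\qquad b_j(v)=(2+\delta_j)(1-v_0)-\sum_{l=1}^jv_l,
$$
*is admissible, and it is separable and real analytic in $x$. For $f(x)=-x_2$ we have $\operatorname{val}(RP)\in[-1,0]$ and $\operatorname{val}(OLD)=-\infty$.*

*Proof.* The inclusions hold because $\pm e_k\in W$ and $\|w_k\|_1=1+\varepsilon_k(1+3\delta_k)\le1+\varepsilon$.

(i) After a translation, a continuous affine map $T:Z\to\mathbb R^d$ is the restriction of a weak\* continuous linear map. It suffices to show that $\operatorname{co}T(W_1)$ is a polytope. Put
$$
U=\{\pm e_k:k\ge1\}\cup\{u_k:k\ge2\},\qquad C=\operatorname{co}T(U).
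$$
The points $0$ and $T(2e_1)$ lie in $\operatorname{cl}C$. We claim that both lie in $\operatorname{ri}C$.

If not, a supporting functional composed with $T$ gives a sequence $c$ tending to zero, with $c_k\neq0$ for some $k\ge1$, whose supremum over $U$ equals its value at $0$ or at $2e_1$. In the first case $|c_k|\le0$ for all $k\ge1$, which is impossible. In the second case $|c_k|\le2c_1$ for all $k\ge1$, so $c_1>0$. Comparing $u_k$ with $2e_1$ then gives $c_1\le2c_k$ for all $k\ge2$, contrary to $c_k\to0$.

By the claim, there is a finite $U_0\subseteq U$ such that $\operatorname{co}T(U_0)$ is a neighborhood of both points in $\operatorname{aff}C$. So $\pm Te_k$ and $Tu_k$ belong to $\operatorname{co}T(U_0)$ for all large $k$.

Let $W_0\subseteq W_1$ consist of $e_0$, the signed unit vectors in $U_0$, and the $w_j$ with $u_j\in U_0$. Since $\varepsilon_k\to0$, for large $k$ every point $(1-\varepsilon_k)e_0+\varepsilon_ku$ with $u\in U_0$ lies on a segment from $e_0$ to a point of $W_0$. Hence $Tw_k\in\operatorname{co}T(W_0)$ for large $k$. Thus $T$ maps all but finitely many points of $W_1$ into $\operatorname{co}T(W_0)$, which proves (P1). The rest of (i) is Theorem 3.3.

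(ii) We have $b_j(e_0)=0$ and
$$
\frac{b_j(w_k)}{\varepsilon_k}=\begin{cases}\delta_j-\delta_k,& j<k,\\ \delta_j+\delta_k,& j\ge k.\end{cases} \tag{4.3}
$$
At every other point of $W$ we have $b_j\ge1$. So the $b_j$ are nonnegative on $Z$, and they are uniformly bounded there. The series therefore converges uniformly in $v$ and locally uniformly in $x_1\in\mathbb C$. This gives admissibility and analyticity.

The point $x=0$ is robust feasible. If $x$ is robust feasible, divide $g(x,w_k)\le0$ by $\varepsilon_k$ and let $k\to\infty$. By (4.3) and the convergence of $\sum_j|e^{-\delta_jx_1}-1|$,
$$
x_2\le\sum_{j\ge1}\delta_j\big(1-e^{-\delta_jx_1}\big)\le1 .
$$
Hence $\operatorname{val}(RP)\in[-1,0]$.

On the other hand, $g(\cdot,e_0)=0$, and $\sum_jb_j(w)=\infty$ for every $w\in W\setminus\{e_0\}$. Every $v\in Z\setminus\{e_0\}$ is a countable convex combination of points of $W$ with positive weight on some such $w$. So $\sum_jb_j(v)=\infty$, and $g(x,v)\to-\infty$ as $x_1\to\infty$ with $x_2$ fixed. All finite subprograms are thus unbounded, and $\operatorname{val}(OLD)=-\infty$ by (1.1). □

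In the symmetric case, $Z$ is the dual unit ball of a polyhedral norm on $c_0$. So Klee's polyhedrality does not exclude duality gaps, even for norm uncertainty.

### 4.3 Norm uncertainty & outer approximation

In finite dimensions, a ball can be enlarged slightly to a polytope, over which the theorems of [14] apply. Known results on polyhedral spaces let us decide when such an enlargement exists in general.

A norm is *polyhedral* if the unit ball of each finite-dimensional subspace is a polytope. We use the following facts.

- If a separable Banach space has an equivalent polyhedral norm, then every equivalent norm on it can be approximated, within any factor greater than one, by polyhedral norms (Deville, Fonf and Hájek [6]).
- A polyhedral norm $|\cdot|$ on a separable Banach space has a countable boundary. That is, there are continuous linear functionals $\phi_k$ with $|e|=\max_k\phi_k(e)$ for all $e$, the maximum being attained (Fonf [10]).
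- Every infinite-dimensional polyhedral Banach space contains an isomorphic copy of $c_0$ (Fonf [10]).

**Corollary 4.3.** *Let $E$ be a separable Banach space with dual unit ball $B^*$. The following statements are equivalent.*

(i) *For some $\kappa\ge1$, an uncertainty set satisfying* (P1) *lies between $B^*$ and $\kappa B^*$.*

(ii) *For every $\kappa>1$, a scenario-like set lies between $B^*$ and $\kappa B^*$.*

(iii) *$E$ has an equivalent polyhedral norm.*

*In particular, let $1<r\le\infty$. Every weak\* compact convex set containing the unit ball of $\ell_r$ admits a feasible robust linear program with an infinite duality gap.*

*Proof.* Clearly (ii) implies (i). If $Z$ is as in (i), then $e\mapsto\max_{v\in Z}|v(e)|$ is an equivalent polyhedral norm, which gives (iii).

Assume (iii). Choose a polyhedral norm with $\|e\|\le|e|\le\sqrt\kappa\,\|e\|$, and a countable boundary $\{\phi_k\}$ for it. Following a standard device of polyhedral renorming, take $t_k\in(1,\sqrt\kappa\,]$ with $t_k\to1$, and let $W=\{t_k\phi_k\}$ and $Z=\overline{\rm co}\,W$.

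The support function $\sigma$ of $Z$ satisfies $|e|<\sigma(e)\le\sqrt\kappa\,|e|$ for $e\ne0$, so $B^*\subseteq Z\subseteq\kappa B^*$. A nonconstant $a\in A_+(Z)$ has the form $a(v)=\alpha-v(e)$ with $e\ne0$ and $\alpha\ge\sigma(e)$. Then
$$
\liminf_k a(t_k\phi_k)\ge\sigma(e)-|e|>0,
$$
so Proposition 4.1 gives (ii).

Finally, $\ell_p$ contains no copy of $c_0$ for $1\le p<\infty$, and weak\* compact subsets of its dual are bounded. So the sets in the last assertion fail (P1), and Proposition 3.1 applies. □

## Appendix: More on Condition (P2)

The set $W_1$ in Theorem 4.1 has two accumulation points. One would not be enough.

**Proposition A.1.** *If an uncertainty set $Z$ is the closed convex hull of a convergent sequence and satisfies* (P1), *then it is scenario-like.*

*Proof.* Let the sequence be $w_k\to w_\infty$, and let $a\in A_+(Z)$ be nonzero. If $a(w_\infty)>0$, then $D_a^0=D_a$ by (4.2).

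Suppose $a(w_\infty)=0$. By (3.1), $I(a)$ is complete in the supremum norm. The functionals $\hat v$ are pointwise bounded on it, so the uniform boundedness principle gives $K$ with $|b|\le K\|b\|_\infty\,a$ for all $b\in I(a)$.

Choose $N$ with $Ka(w_k)\le1/2$ for $k>N$. Since $\|b\|_\infty=\sup_k|b(w_k)|$, any $b\in I(a)$ that vanishes at $w_1,\dots,w_N$ is zero. So $I(a)$ is finite-dimensional. Apply (P1) to the map whose coordinates are a basis of $I(a)$. This shows that $D_a^0$ is the convex hull of finitely many points, and hence is closed. □

In Propositions 4.1 and A.1 all face figures are closed. Closedness is the analogue, for the cone $A_+(Z)$, of facial dual completeness in conic duality (see [21]). It cannot replace (P2) in Theorem 3.2, as the following example shows.

**Example A.1.** In $\ell_1=c_0^*$, let $z_k=(1-\delta_k)e_0+2\delta_ke_k$ with $\delta_k=2^{-k}$, and let
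$$
W=\{0\}\cup\{\pm e_k:k\ge0\}\cup\{z_k:k\ge1\},\qquad Z=\overline{\rm co}\,W.
$$
Condition (P1) follows as in Theorem 4.1(i), with $2e_k$ in place of $u_k$ and $\delta_k$ in place of $\varepsilon_k$. The only limit to be considered is now $0$.

For (P2), let $a\in A_+(Z)$ be nonzero. Then $a(0)>0$, because $Z\supseteq B$. If $a(e_0)>0$, then (4.2) applies. If $a(e_0)=0$, every $b\in I(a)$, extended affinely to $\ell_1$, satisfies $b(z_k)=\delta_kb(2e_k)$. Hence $\hat z_k\to\hat0$, and also $\widehat{\pm e_k}\to\hat0$. The set $\{\hat w:w\in W,\ a(w)>0\}$ is therefore compact. Its closed convex hull is $D_a$, so it contains $\operatorname{ext}D_a$ by Milman's theorem. Thus $Z$ is scenario-like.

Now take $a(v)=1-v_0$ and $y=\sum_{k\ge1}\delta_k\hat z_k\in D_a$. Suppose that $y=\hat v$, where $v=\sum_{w\in W}\mu_ww$ is a countable convex combination. Then $v_k=2\delta_ka(v)$ for all $k\ge1$, so the function $2a(v)-\sum_{k\ge1}v_k$ vanishes at $v$. On $W$, this function is zero at $e_0$ and at the $z_k$, and positive elsewhere. So $\mu$ is carried by $e_0$ and the $z_k$, and $v_k=2\delta_k\mu_{z_k}$. This gives $\mu_{z_k}=a(v)>0$ for every $k$, which is impossible. Hence $D_a^0$ is not closed.
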